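# Optimal Approximation of the DPP Softmax Extension for Kernels with Nonnegative Log-Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference for a determinantal point process (DPP) with kernel $L$ asks for a feasible set maximizing $\log\det(L_Y)$. Gillenwater, Kulesza and Taskar relaxed this objective to its softmax extension. They approximated the relaxation within $1/4$ when the objective is nonnegative and the constraint polytope is down-monotone. General algorithms have since raised the ratio to a constant between $0.4641$ and $0.4705$, which no general oracle algorithm can exceed. We give a deterministic algorithm with a guarantee for every positive definite kernel and every solvable polytope, down-monotone or not. When the matrix logarithm of $L$ has nonnegative diagonal, its ratio is $1/2$, and we show that any larger constant is NP-hard to achieve. This class includes all monotone kernels and all kernels with a nonnegative objective and a transitive symmetry group. For monotone kernels the algorithm attains $9/13>0.692$, past the general threshold $1-1/e$, and exceeding $3/4$ is NP-hard. We do not improve the worst-case ratio over the entire class of nonnegative objectives.

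## 1 Introduction

Choosing a few good but dissimilar items is a basic step in summarization, retrieval and experimental design. A DPP scores such a choice by a principal minor of a kernel matrix $L$. Finding the best choice is NP-hard [2], and applications often add constraints such as budgets or matchings. Gillenwater, Kulesza and Taskar [1] handled these through a continuous objective, the softmax extension. Their main result [1, Theorem 7] finds a feasible point with at least $1/4$ of the optimal softmax value. It assumes that the polytope is down-monotone and that $\log\det(L_Y)\ge0$ for all $Y$.

Later improvements use only the fact that the softmax extension has diminishing returns, or is *DR-submodular*. For nonnegative DR-submodular functions on down-monotone polytopes, the ratio rose through $1/e$ [3], $0.401$ [4] and $4/9$ [5] to $2\sqrt3-3$ [6]. Chen et al. [7] then characterized the optimal oracle ratio $\chi$, which satisfies $0.4641<\chi<0.4705$ [5, 6, 7]. Without down-monotonicity the optimal ratio is at most $1/4$ [8], and for monotone functions it is $1-1/e$ [9].

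Among results for special objectives, the closest to ours are a $1/2$-approximation for DR-submodular quadratics [10] and a $0.432$-approximation for symmetric submodular functions [11], both on down-monotone polytopes. For log-determinants, Sviridenko, Vondrák and Ward [12] gave a curvature bound when $L\succeq I$, and Ohsaka [13] proved constant-factor hardness results.

In this paper we measure a kernel by the diagonal of $\log L$. When this diagonal is nonnegative we obtain the ratio $1/2$ on every solvable polytope, and we prove that $1/2$ is optimal. For monotone kernels we obtain $9/13$ from a concave function that approximates the softmax extension on the whole cube.

Our condition on $L$ is stronger than nonnegativity of the objective, although the two coincide for kernels with a transitive symmetry group. Our condition on the polytope is weaker than that of [1]. For the full class considered in [1], our hardness result leaves the best polynomial-time ratio between $\chi$ and $1/2$.

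## 2 Background

A DPP on $\{1,\dots,N\}$ gives a set $Y$ probability proportional to $\det(L_Y)$, where $L$ is symmetric and positive semidefinite and $\det(L_\emptyset)=1$. Write $f(Y)=\log\det(L_Y)$. Except in Corollary 10 we take $L$ to be positive definite, which is automatic when $f\ge0$.

Let $A=L-I$ and $X=\operatorname{diag}(x)$. The softmax extension [1] is
$$\tilde F(x)=\log\mathbb E\,[\det(L_R)]=\log\det(I+XA),\qquad x\in[0,1]^N,$$
where $R$ contains each $i$ independently with probability $x_i$. It agrees with $f$ at the vertices of the cube, as does the multilinear extension $F(x)=\mathbb E\,[f(R)]$.

### 2.1 Submodularity

The function $f$ is submodular. We call a $C^2$ function on the cube DR-submodular if every entry of its Hessian is nonpositive. Its gradient is then coordinatewise nonincreasing. The multilinear extension of a submodular function has this property, and so does $\tilde F$ [1].

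Our bounds involve two vectors,
$$\pi_i=(\log L)_{ii},\qquad \mu_i=1-(L^{-1})_{ii}.$$

**Lemma 1.** *The function $\tilde F$ is DR-submodular, $\int_0^1\nabla\tilde F(t\mathbf 1)\,dt=\pi$, and $\nabla\tilde F(\mathbf 1)=\mu$. Moreover $\pi\ge\mu$, and $f$ is monotone if and only if $\mu\ge0$.*

We say that $L$ has *nonnegative log-diagonal* if $\pi\ge0$. These kernels are exactly the exponentials of symmetric matrices with nonnegative diagonal, and they need not be monotone.

We call $L$ *homogeneous* if the permutations of the items that preserve $L$ act transitively, as for a stationary kernel on a finite group. In that case $\pi_i=\frac1N\log\det L$ for every $i$, so $f\ge0$ implies $\pi\ge0$.

## 3 MAP Inference

Let $S\subseteq[0,1]^N$ be a nonempty *solvable* polytope, meaning that its vertices are rational with polynomial bit length and that linear functions can be maximized over it in polynomial time. We take $L$ to be rational. Put
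$$\mathrm{OPT}=\max_{y\in S}\tilde F(y)\ \ge\ \max_{Y\in S}\log\det(L_Y).$$
As in [1], the main guarantee concerns the relaxed objective. Rounding is discussed in Section 3.3.

### 3.1 Cutting planes

We use inequalities of the form
$$\Phi(y)\le J(x)+G(x)^\top(y-x)\qquad\text{for all }x,y\in S,\tag{1}$$
where $J$ is the objective and $\Phi$ is a benchmark. Such affine comparisons were formalized by Pedramfar and Aggarwal [14] and underlie [5, 6, 7]. Every $y$ with $\Phi(y)>J(x)$ lies on a known side of a hyperplane through $x$, so the ellipsoid method applies.

**Algorithm 1** SEARCH

> **Input:** function $J$, vector field $G$, polytope $S$
> Start from an ellipsoid containing $S$, within the affine hull of $S$
> **for** polynomially many steps **do**
> > Let $x$ be the current center
> > **if** $x\notin S$, cut with a hyperplane separating $x$ from $S$
> > **else** record $x$ and keep the halfspace $\{y: G(x)^\top(y-x)\ge0\}$
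>
> **Output:** the recorded point with the largest value of $J$

**Lemma 2.** *Suppose (1) holds and $\Phi$ is $\Lambda$-Lipschitz in the $\ell_1$ norm. Algorithm 1 finds $x\in S$ with $J(x)\ge\max_S\Phi-\varepsilon$ in a number of steps polynomial in the input size and $\log(2+\Lambda/\varepsilon)$. It suffices to evaluate $J$ within $\varepsilon/8$ and each entry of $G$ within $\varepsilon/(4N)$.*

### 3.2 Approximation bound

We establish two comparisons. The first holds for any DR-submodular $J$ with $J(\mathbf 0)=0$. Average its gradient over the three sides of the triangle with corners $\mathbf 0$, $x$ and $\mathbf 1$:
$$a=\int_0^1\nabla J(tx)\,dt,\qquad b=\int_0^1\nabla J(x+t(\mathbf 1-x))\,dt,\qquad \pi^J=\int_0^1\nabla J(t\mathbf 1)\,dt.$$
Define $g_i(x)=(1-x_i)a_i+x_ib_i$.

The next lemma traps a moving point between a lower and an upper point. This idea comes from double greedy [15] and is also used in [5, 6].

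**Lemma 3.** *For all $x,y\in[0,1]^N$,*
$$J(y)\le 2J(x)-\sum_ix_i\big(x_ia_i+(1-x_i)b_i\big)+g(x)^\top(y-x).$$

The sum is a line integral along two sides of the triangle. Green's theorem compares it with the integral along the third side, and the symmetry of the Hessian fixes the sign of the difference.

**Lemma 4.** *For all $x\in[0,1]^N$, $\ \sum_ix_i\big(x_ia_i+(1-x_i)b_i\big)\ge x^\top\pi^J$.*

**Corollary 5.** *Inequality (1) holds on the whole cube with*
$$\Phi(y)=\tfrac12\big(J(y)+y^\top\pi^J\big),\qquad G(x)=\tfrac12\big(g(x)+\pi^J\big).$$

Taking $y=x$ gives $\tilde F(x)\ge\pi^\top x$. A nonnegative log-diagonal therefore implies $f\ge0$, and for homogeneous kernels the two conditions are equivalent.

The second comparison is specific to determinants. Split $A=A_+-A_-$ into its positive and negative spectral parts, so that $A_+\succeq0$ and $0\preceq A_-\prec I$. Define
$$H(x)=\log\det(I+XA_+)+\log\det(I-XA_-).$$

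**Lemma 6.** *On $[0,1]^N$, the function $H$ is concave and $H\le\tilde F$.*

The function $H$ ignores the interaction between the two parts of the spectrum. After subtracting the linear function given by the gradient at $\mathbf 1$, as in curvature analyses [12], we can bound this interaction by a fixed fraction of what remains.

**Lemma 7.** *For all $x\in[0,1]^N$, $\ H(x)\ge\frac9{13}\tilde F(x)+\frac4{13}\mu^\top x$.*

**Algorithm 2** Approximating the softmax optimum

> **Input:** kernel $L$, polytope $S$
> Let $g$ be the field defined above for $J=\tilde F$
> $x\leftarrow$ SEARCH$(\tilde F,\ (g+\pi)/2,\ S)$
> $x'\leftarrow$ SEARCH$(\tilde F,\ \nabla H,\ S)$
> **Output:** whichever of $x,x'$ has the larger value of $\tilde F$

Both fields have closed forms, given in the proof of Theorem 8. An evaluation takes a constant number of eigendecompositions and no sampling.

**Theorem 8.** *Let $L$ be any positive definite kernel, let $S$ be any solvable polytope, and let $\varepsilon\in(0,1)$. In deterministic time polynomial in the input size and $\log(1/\varepsilon)$, Algorithm 2 returns $x\in S$ such that, for every $y\in S$,*
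$$\tilde F(x)\ \ge\ \max\Big\{\tfrac12\tilde F(y)+\tfrac12\pi^\top y,\ \ \tfrac9{13}\tilde F(y)+\tfrac4{13}\mu^\top y\Big\}-\varepsilon.\tag{2}$$

**Corollary 9.** *If $L$ has nonnegative log-diagonal, and in particular if $L$ is homogeneous and $f\ge0$, then*
$$\tilde F(x)\ge\tfrac12\mathrm{OPT}-\varepsilon\ge\tfrac12\max_{Y\in S}\log\det(L_Y)-\varepsilon.$$
*If $f$ is monotone, the factor $\frac12$ can be replaced by $\frac9{13}$.*

Only the value of $\pi^\top y^*$ at an optimum $y^*$ matters in (2), so individual entries of $\pi$ may be negative. The coefficient exceeds $\chi$ whenever $\pi^\top y^*\ge-0.058\,\mathrm{OPT}$.

On down-monotone polytopes the theorem also covers some singular kernels. For these $\min_Yf(Y)=-\infty$, and the bound of [1, Corollary 8] is vacuous.

**Corollary 10.** *Let $L$ be positive semidefinite and $S$ solvable and down-monotone. Suppose that $(1-\theta)I+\theta L$ has nonnegative log-diagonal for a given rational $\theta\in(0,1)$. Then a point $x\in S$ with $\tilde F(x)\ge\frac\theta2\mathrm{OPT}-\varepsilon$ can be found in polynomial time.*

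For example, let $L=\lambda\Pi$, where $\lambda>2$ and $\Pi$ is an orthogonal projection with all $\Pi_{ii}\ge1/2$. The choice $\theta=(\lambda-2)/(\lambda-1)$ qualifies, because the logarithm in question is $\log(\lambda-1)\,(2\Pi-I)$.

### 3.3 Rounding

On the full cube, rounding loses nothing, since $\exp\tilde F$ is affine in each coordinate. We do not prove a rounding theorem for general polytopes. For matroids we obtain integral solutions in two cases.

**Theorem 11.** *Let the feasible sets be the independent sets, or the bases, of a matroid, and let $Y^*$ be an optimal feasible set. In randomized time polynomial in the input size and $1/\varepsilon$, one can find a feasible $Y$ with the following guarantees.*

1. *If $L$ is homogeneous and $\det L\ge1$, then $\mathbb E f(Y)\ge\frac12f(Y^*)-\varepsilon$.*
2. *If $f$ is monotone and all $L_{ii}\le\rho$, where $\rho>1$, then $\mathbb Ef(Y)\ge\frac9{13}\cdot\frac{\log\rho}{\rho-1}f(Y^*)-\varepsilon$.*

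The second ratio exceeds $1-1/e$ for $\rho\le1.15$, with no bound on the largest eigenvalue of $L$.

### 3.4 Model combination

It was proposed in [1] to combine a DPP with a Markov random field by adding a linear objective and optimizing over the local polytope. That polytope has equality constraints and is not down-monotone. Theorem 8 applies to it, and the linear term is retained in full.

**Corollary 12.** *For any rational vector $c$, of any signs, Theorem 8 remains true with $c^\top x$ added to the left side of (2) and $c^\top y$ added to the right side. The algorithm adds $c^\top x$ to its objective and $c$ to both fields.*

Auxiliary variables, such as edge marginals, can be included by extending $L$ with an identity block. They then contribute nothing to $\tilde F$, $\pi$ or $\mu$.

## 4 Hardness

The ratio $1/2$ in Corollary 9 cannot be improved. This holds even for the polytopes considered in [1], and even when a fractional output is compared with the best integral solution.

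**Theorem 13.** *Fix $\varepsilon>0$. Given a kernel $L$ and a down-monotone solvable polytope $S$, it is NP-hard to find $x\in S$ with*
$$\tilde F(x)\ge(\alpha+\varepsilon)\max_{Y\in S}\log\det(L_Y)$$
*in each of the following cases:*

1. *$\alpha=1/2$ and $L$ has nonnegative log-diagonal;*
2. *$\alpha=3/4$ and $f$ is monotone.*

The kernels in the first case satisfy $f\ge0$. Hence the constant in [1, Theorem 7] cannot be raised above $1/2$ by any polynomial-time algorithm unless P $=$ NP.

The reduction uses long codes [16], with the polytope enforcing the encoding. It then embeds a weighted graph in a nearly diagonal kernel, in the spirit of [2].

## 5 Conclusion

For kernels with nonnegative log-diagonal, $1/2$ is the optimal approximation ratio for the softmax extension over solvable polytopes, unless P $=$ NP. Down-monotonicity is unnecessary, and arbitrary linear terms can be added. Two gaps remain. For monotone kernels the optimal ratio lies in $[9/13,\,3/4]$. For all nonnegative objectives on down-monotone polytopes it lies in $[\chi,\,1/2]$.

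## References

[1] J. Gillenwater, A. Kulesza, and B. Taskar. Near-Optimal MAP Inference for Determinantal Point Processes. In *Proc. NIPS*, 2012.

[2] C. Ko, J. Lee, and M. Queyranne. An Exact Algorithm for Maximum Entropy Sampling. *Operations Research*, 43(4), 1995.

[3] A. Bian, K. Levy, A. Krause, and J. Buhmann. Continuous DR-submodular Maximization: Structure and Algorithms. In *Proc. NIPS*, 2017.

[4] N. Buchbinder and M. Feldman. Constrained Submodular Maximization via New Bounds for DR-Submodular Functions. In *Proc. STOC*, 2024.

[5] V. Aggarwal and Y. Lu. Geometry-Dependent Online and Offline Approximation for Non-Monotone DR-Submodular Maximization. *arXiv:2610.00545*, 2026.

[6] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-Approximation for Online and Offline Non-Monotone DR-Submodular Maximization. *arXiv:2610.21072*, 2026.

[7] S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. The Optimal Approximation Threshold for Nonnegative DR-Submodular Maximization under Down-closed Convex Constraints. *arXiv:2612.50790*.

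[8] L. Mualem and M. Feldman. Resolving the Approximability of Offline and Online Non-monotone DR-Submodular Maximization over General Convex Sets. In *Proc. AISTATS*, 2023.

[9] A. Bian, B. Mirzasoleiman, J. Buhmann, and A. Krause. Guaranteed Non-convex Optimization: Submodular Maximization over Continuous Domains. In *Proc. AISTATS*, 2017.

[10] D. Du. Concave Roofs and Downward Recovery for DR-Submodular Polynomial Maximization. *arXiv:2610.04027*, 2026.

[11] M. Feldman. Maximizing Symmetric Submodular Functions. *ACM Transactions on Algorithms*, 13(3), 2017.

[12] M. Sviridenko, J. Vondrák, and J. Ward. Optimal Approximation for Submodular and Supermodular Optimization with Bounded Curvature. *arXiv:1311.4728*, 2013.

[13] N. Ohsaka. Some Inapproximability Results of MAP Inference and Exponentiated Determinantal Point Processes. *arXiv:2109.00727*, 2021.

[14] M. Pedramfar and V. Aggarwal. From Linear to Linearizable Optimization: A Novel Framework with Applications to Stationary and Non-stationary DR-submodular Optimization. In *Proc. NeurIPS*, 2024.

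[15] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A Tight Linear Time (1/2)-Approximation for Unconstrained Submodular Maximization. In *Proc. FOCS*, 2012.

[16] M. Bellare, O. Goldreich, and M. Sudan. Free Bits, PCPs, and Nonapproximability: Towards Tight Results. *SIAM J. Computing*, 27(3), 1998.

[17] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] J. Vondrák. Symmetry and Approximability of Submodular Maximization Problems. *SIAM J. Computing*, 42(1), 2013.

[19] S. Boucheron, G. Lugosi, and P. Massart. A Sharp Concentration Inequality with Applications. *Random Structures & Algorithms*, 16(3), 2000.

[20] R. Raz. A Parallel Repetition Theorem. *SIAM J. Computing*, 27(3), 1998.

## Supplementary Material

Throughout, $\kappa=\max(\|L\|,\|L^{-1}\|)$ and $t_+=\max(t,0)$.

### A Proof of Lemma 1

We have $\det(I+XA)=\det(X^{1/2}LX^{1/2}+I-X)>0$, so $\tilde F$ is smooth near the cube. The matrix
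$$M(x)=A(I+XA)^{-1}=(I+AX)^{-1}A$$
is symmetric. Differentiation gives $\partial_i\tilde F=M_{ii}$ and $\partial_i\partial_j\tilde F=-M_{ij}^2\le0$. Also
$$\int_0^1M(t\mathbf 1)\,dt=\int_0^1A(I+tA)^{-1}dt=\log L,\qquad M(\mathbf 1)=I-L^{-1}.$$
The gradient is nonincreasing, so $\pi\ge\mu$.

By submodularity, the smallest marginal value of item $i$ occurs when all other items are present. That value is $-\log(L^{-1})_{ii}$, which is nonnegative exactly when $\mu_i\ge0$. ∎

### B Proof of Lemma 2

For a rational polytope whose vertices have polynomial bit length, linear optimization yields polynomial-time algorithms for separation and for finding the affine hull [17, Chapter 6]. If $S$ is a point there is nothing to do. Otherwise, parametrize its affine hull by $d\ge1$ of the coordinates. In these coordinates $S$ lies in $[0,1]^d$ and contains a simplex spanned by vertices, so its volume is at least $2^{-\mathrm{poly}}$.

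Let $y^*$ maximize $\Phi$ on $S$. Put $\eta=\min\{1,\varepsilon/(4N\Lambda)\}$ and $S'=y^*+\eta(S-y^*)\subseteq S$. Every $y\in S'$ satisfies $\Phi(y)\ge\Phi(y^*)-\varepsilon/4$.

The central-cut ellipsoid method maintains an ellipsoid containing all points not yet cut off. It reduces the volume below $\eta^d\operatorname{vol}(S)$ in polynomially many steps [17, Chapter 3]. By then some $y\in S'$ has been cut off. Since $y\in S$, this happened at a recorded point $x$, where the computed field $\hat G$ satisfied $\hat G(x)^\top(y-x)\le0$. If a computed field is ever orthogonal to the affine hull, we stop early, and the same inequality holds with $y=y^*$.

It follows that $G(x)^\top(y-x)\le\varepsilon/4$, and (1) gives $J(x)\ge\Phi(y^*)-\varepsilon/2$. Selecting the output by approximate values of $J$ loses at most another $\varepsilon/4$. ∎

### C Proofs of Lemma 3, Lemma 4 and Corollary 5

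**Lemma 3.** For $t\in[0,1]$ let
$$u=(1-t)x,\qquad w=x+t(y-x),\qquad v=x+t(\mathbf 1-x).$$
Then $u\le w\le v$, so $\nabla J(u)\ge\nabla J(w)\ge\nabla J(v)$. Since $y_i-x_i=y_i(1-x_i)-(1-y_i)x_i$,
$$\frac{d}{dt}J(w)\le\sum_i\big[y_i(1-x_i)\,\partial_iJ(u)-(1-y_i)x_i\,\partial_iJ(v)\big].$$
Integrating over $t$ gives
$$\begin{aligned}J(y)-J(x)&\le\sum_i\big[y_i(1-x_i)a_i-(1-y_i)x_ib_i\big]\\&=g(x)^\top(y-x)+\sum_ix_i(1-x_i)(a_i-b_i).\end{aligned}$$
Because $J(\mathbf 0)=0$, we have $\sum_ix_ia_i=J(x)$. The last sum therefore equals $J(x)-\sum_ix_i(x_ia_i+(1-x_i)b_i)$. ∎

**Lemma 4.** Let $T=\{(s,t):s,t\ge0,\ s+t\le1\}$ and $w(s,t)=s\mathbf 1+tx$, which lies in the cube for $(s,t)\in T$. Define
$$U(s,t)=\sum_ix_i\,\partial_iJ(w),\qquad V(s,t)=\sum_ix_i^2\,\partial_iJ(w).$$
The integrals of $U\,ds+V\,dt$ along the sides of $T$ are:

- $x^\top\pi^J$ from $(0,0)$ to $(1,0)$;
- $\sum_ix_i^2a_i$ from $(0,0)$ to $(0,1)$;
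- $\sum_ix_i(1-x_i)b_i$ from $(0,1)$ to $(1,0)$.

Green's theorem gives
$$x^\top\pi^J-\sum_ix_i\big(x_ia_i+(1-x_i)b_i\big)=\iint_T(\partial_sV-\partial_tU)\,ds\,dt.$$
The Hessian is symmetric and entrywise nonpositive, so
$$\partial_sV-\partial_tU=\sum_{i,j}(x_i^2-x_ix_j)\,\partial_i\partial_jJ(w)=\frac12\sum_{i,j}(x_i-x_j)^2\,\partial_i\partial_jJ(w)\le0.\qquad∎$$

**Corollary 5.** The two lemmas give $J(y)\le2J(x)-x^\top\pi^J+g(x)^\top(y-x)$. Add $y^\top\pi^J$ to both sides and divide by two. ∎

### D Proofs of Lemmas 6 and 7

**Lemma 6.** We can write
$$H(x)=\log\det(I+A_+^{1/2}XA_+^{1/2})+\log\det(I-A_-^{1/2}XA_-^{1/2}).$$
Both matrices are positive definite and affine in $x$, so $H$ is concave.

Now fix $x$ and put
$$B=X^{1/2}A_+X^{1/2},\quad C=X^{1/2}A_-X^{1/2},\quad P=B(I+B)^{-1},\quad Q=C(I-C)^{-1}.$$
Then $0\preceq P\prec I$ and $Q\succeq0$. The identity $I+B-C=(I+B)(I+PQ)(I-C)$ yields
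$$\tilde F(x)-H(x)=\log\det(I+Q^{1/2}PQ^{1/2})\ge0.\tag{3}$$
This proves the lemma. ∎

**Lemma 7.** Keep the notation above. Let $e_1,\dots,e_N$ be an orthonormal eigenbasis of $Q$ with eigenvalues $q_k\ge0$, and let $p_k=e_k^\top Pe_k\in[0,1)$.

*Step 1: the determinants.* We have $H(x)=-\log\det(I-P)-\log\det(I+Q)$. Apply Hadamard's inequality in the basis $(e_k)$, once to (3) and once to $I-P$. This gives
$$\tilde F(x)-H(x)\le\sum_k\log(1+p_kq_k),\qquad H(x)\ge-\sum_k\big[\log(1-p_k)+\log(1+q_k)\big].\tag{4}$$

*Step 2: the linear term.* We claim that
$$\mu^\top x\le\sum_k\big[p_k(1-q_k)_+^2-q_k\big].\tag{5}$$
For real $r,s$, completing the square shows that
$$\frac{\lambda}{1+\lambda}r^2\le\lambda(r-s)^2+s^2\quad(\lambda\ge0),\qquad-\frac{\lambda}{1-\lambda}r^2\le-\lambda(r+s)^2+s^2\quad(0\le\lambda<1).$$
Let $\Pi$ project onto the eigenvectors of $A$ with nonnegative eigenvalues. Put $T_+=X^{1/2}\Pi X^{1/2}$ and $T_-=X^{1/2}(I-\Pi)X^{1/2}$. Then $T_\pm\succeq0$ and $T_++T_-=X\preceq I$.

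Take any vectors $e,u,v$, and apply the scalar inequalities coordinatewise in an eigenbasis of $A$. Here $\lambda$ is the absolute value of the eigenvalue and $r$ is the coordinate of $X^{1/2}e$. For $s$ we use the coordinate of $X^{1/2}u$ when the eigenvalue is nonnegative, and that of $X^{1/2}v$ otherwise. Summing gives
$$e^\top X^{1/2}(I-L^{-1})X^{1/2}e\le(e-u)^\top B(e-u)-(e+v)^\top C(e+v)+u^\top T_+u+v^\top T_-v.\tag{6}$$
Let $e=e_k$, $p=p_k$ and $q=q_k$, so that $Ce=\frac q{1+q}e$.

If $q\ge1$, take $u=e$ and $v=qe$. The right side of (6) is at most $-q(1+q)+q^2=-q$.

If $q<1$, take $u=v=qe+(1-q)Pe$. Then $e-u=(1-q)(I-P)e$. Using $(I-P)B(I-P)=P-P^2$ and $C\succeq0$, we get
$$\begin{aligned}(e-u)^\top B(e-u)&=(1-q)^2\big(p-\|Pe\|^2\big),\\(e+v)^\top C(e+v)&\ge q(1+q)+2q(1-q)p,\\u^\top(T_++T_-)u&\le q^2+2q(1-q)p+(1-q)^2\|Pe\|^2.\end{aligned}$$
So the right side of (6) is at most $(1-q)^2p-q$.

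The left sides of (6) sum over $k$ to $\operatorname{tr}X(I-L^{-1})=\mu^\top x$. This proves (5).

*Step 3: a scalar inequality.* We claim that for $0\le p<1$ and $q\ge0$,
$$\tfrac94\log(1+pq)+\log(1-p)+p(1-q)_+^2\ \le\ q-\log(1+q).\tag{7}$$

First let $q\le3/4$, and put $z=q/4+q^2\le q$. Since $\log(1+pq)\le pq$, the left side is at most $p(1+z)+\log(1-p)$. The maximum of this expression over $p$ is $z-\log(1+z)$, which is at most $q-\log(1+q)$.

Now let $q\ge3/4$. Since $q(1-p)+(1+pq)=1+q$, the weighted AM–GM inequality gives
$$q(1-p)\Big(\frac{1+pq}{9/4}\Big)^{9/4}\le\Big(\frac{1+q}{13/4}\Big)^{13/4}.$$
It therefore suffices to show that $h(q)\ge(1-q)_+^2$, where
$$h(q)=q+\log q-\tfrac{17}4\log(1+q)+\tfrac{13}4\log\tfrac{13}4-\tfrac94\log\tfrac94.$$
The derivative is $h'(q)=(q^2-\frac94q+1)/(q(1+q))$. Thus $h$ decreases on $[3/4,q^*]$ and increases afterwards, where $q^*=(9+\sqrt{17})/8$. Three evaluations finish the proof of (7):

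| Range of $q$ | Lower bound on $h(q)$ | Upper bound on $(1-q)_+^2$ |
|---|---|---|
| $[3/4,\,4/5]$ | $h(4/5)=0.0847\ldots$ | $0.0625$ |
| $[4/5,\,1]$ | $h(1)=0.0601\ldots$ | $0.04$ |
| $[1,\,\infty)$ | $h(q^*)=0.0149\ldots$ | $0$ |

*Step 4: conclusion.* Sum (7) over the pairs $(p_k,q_k)$ and use (4) and (5). The result is
$$\tfrac94\big(\tilde F(x)-H(x)\big)\le H(x)-\mu^\top x,$$
which rearranges to the lemma. ∎

### E Proofs of Theorem 8 and its corollaries

**Theorem 8.** By Lemma 1 and Corollary 5, the first call to SEARCH satisfies (1) with $\Phi(y)=\frac12\tilde F(y)+\frac12\pi^\top y$. For the second call, Lemmas 6 and 7 give
$$\tfrac9{13}\tilde F(y)+\tfrac4{13}\mu^\top y\le H(y)\le H(x)+\nabla H(x)^\top(y-x)\le\tilde F(x)+\nabla H(x)^\top(y-x).$$
On the cube we have $\mu_i\le\partial_i\tilde F\le A_{ii}$, so both benchmarks are $\kappa$-Lipschitz in $\ell_1$. The number $\log\kappa$ is polynomial in the input size. Apply Lemma 2 with accuracy $\varepsilon/2$, and compare the two outputs using values accurate to $\varepsilon/8$. This proves (2).

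It remains to evaluate the fields. With diag denoting the vector of diagonal entries,
$$\nabla H=\operatorname{diag}\big(A_+(I+XA_+)^{-1}-A_-(I-XA_-)^{-1}\big).$$
For $g$, put $K=I-L^{-1}$ and $Z=I-X$. Then
$$M(tx)=A(I+tXA)^{-1},\qquad M(\mathbf 1-t(\mathbf 1-x))=K(I-tZK)^{-1}.$$
Let $r(z)=\int_0^1\frac{t\,dt}{1+tz}=\frac{z-\log(1+z)}{z^2}$, with $r(0)=\frac12$. The Woodbury identity gives
$$\begin{aligned}a&=\operatorname{diag}\big(A-AX^{1/2}\,r(X^{1/2}AX^{1/2})\,X^{1/2}A\big),\\b&=\operatorname{diag}\big(K+KZ^{1/2}\,r(-Z^{1/2}KZ^{1/2})\,Z^{1/2}K\big).\end{aligned}$$
Both arguments of $r$ are symmetric with spectrum in $[\kappa^{-1}-1,\kappa-1]$. These vectors, as well as $\pi$ and $\tilde F$, can therefore be computed to the required precision in polynomial time. ∎

**Corollary 9.** Take $y$ to be an optimum in (2), and use $\pi\ge0$ or $\mu\ge0$. ∎

**Corollary 10.** The kernel $I+\theta A$ is positive definite, and its softmax extension is $x\mapsto\tilde F(\theta x)$. Let $y$ be an optimum for $L$. Corollary 9 gives $x\in S$ with $\tilde F(\theta x)\ge\frac12\tilde F(\theta y)-\varepsilon$.

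The eigenvalues $\lambda$ of $\operatorname{diag}(y)A$ are real and at least $-1$. Summing $\log(1+\theta\lambda)\ge\theta\log(1+\lambda)$ over them gives $\tilde F(\theta y)\ge\theta\,\mathrm{OPT}$. Output $\theta x$, which lies in $S$ by down-monotonicity. ∎

**Corollary 12.** Inequality (1) is preserved when the same linear function is added to $J$ and $\Phi$ and its gradient $c$ is added to $G$. The Lipschitz constant grows by at most $\|c\|_\infty$. ∎

### F Proof of Theorem 11

Let $S$ be the independence polytope or the base polytope of the matroid. For any submodular $f$ and any $x\in S$, randomized pipage rounding returns a feasible set $Y$ with $\mathbb Ef(Y)\ge F(x)$ [18]. It is therefore enough to bound the multilinear extension $F$.

**Part 1.** Apply Corollary 5 with $J=F$. The entries of $\pi^F$ sum to $F(\mathbf 1)=\log\det L\ge0$. They are equal by homogeneity, so $\pi^F\ge0$ and $\max_S\Phi\ge\frac12f(Y^*)$.

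Every marginal value of $f$ is the logarithm of a Schur complement in a principal submatrix of $L$. It therefore lies in $[-\log\kappa,\log\kappa]$, and $|f|\le N\log\kappa$. Each entry of $a$, $b$ and $\pi^F$ is the expectation of such a marginal value over a uniform $t$ and a random set.

By Hoeffding's inequality, polynomially many samples meet the requirements of Lemma 2 for accuracy $\varepsilon/2$ at every step, except with total probability $\varepsilon/(4N(1+\log\kappa))$. The failure event costs at most $\varepsilon/2$ in expectation.

**Part 2.** All marginal values lie in $[0,\Delta]$, where $\Delta=\log\rho$. Put $Z=f(R)/\Delta$ and $Z_i=f(R\setminus\{i\})/\Delta$. Then $0\le Z-Z_i\le1$, and submodularity gives $\sum_i(Z-Z_i)\le Z$.

For a function of independent variables with these two properties, where $Z_i$ does not depend on the $i$th variable, [19] proves that $\log\mathbb Ee^{\lambda Z}\le(e^\lambda-1)\mathbb EZ$. With $\lambda=\Delta$ this reads
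$$F(x)\ge\frac{\log\rho}{\rho-1}\tilde F(x).$$
Apply this to the point given by Corollary 9. ∎

### G Proof of Theorem 13

We use the following consequence of the PCP theorem and parallel repetition [20]. A Label Cover instance is a simple bipartite graph $(U,V,E)$ with maps $\sigma_e:\Sigma_U\to\Sigma_V$ on its edges. A labeling $\ell$ satisfies $e=(u,v)$ if $\sigma_e(\ell_u)=\ell_v$. For every $\gamma>0$ there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\gamma$ fraction of the edges.

Let $\beta=1/2$ in the first case of the theorem and $\beta=1$ in the second, so that $\alpha=1-1/(4\beta)$.

*The polytope.* The items are the pairs $(u,R)$ with $u\in U$ and $R\subseteq\Sigma_U$. Let $S$ consist of the vectors $y\ge0$ for which there are probability distributions $p_u$ on $\Sigma_U$ with $y_{u,R}\le p_u(R)$ for all $u,R$.

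This polytope is down-monotone. To maximize a linear function over it, choose for each $u$ the best label, and select the items $(u,R)$ of positive weight for which $R$ contains that label. Hence $S$ is solvable and has $0/1$ vertices.

*A quadratic objective.* Choose $v\in V$ with probability proportional to its degree. Then choose two independent uniform edges $e=(u,v)$ and $e'=(u',v)$, and a uniform subset $T\subseteq\Sigma_V$. Put
$$i=(u,\sigma_e^{-1}(T)),\qquad j=(u',\sigma_{e'}^{-1}(T^c)).$$
These items are distinct, since $u=u'$ forces $e=e'$. Let $w_{ij}$ be the probability of the unordered pair $\{i,j\}$, and define
$$\Gamma(y)=\mathbb E\big[\beta(y_i+y_j)-y_iy_j\big].$$

*Completeness.* Given a satisfying labeling, select $(u,R)$ exactly when $\ell_u\in R$. This integral point lies in $S$ and selects exactly one of $i$ and $j$. It therefore has $\Gamma=\beta$.

*Soundness.* Let $y\in S$, with distributions $p_u$. Let $q_v$ be the law of $\sigma_e(\ell)$, where $e=(u,v)$ is a uniform edge at $v$ and $\ell\sim p_u$. Drawing labels independently from the $p_u$ and the $q_v$ satisfies an expected fraction $\mathbb E_v\|q_v\|_2^2$ of the edges. This quantity is therefore at most $\gamma$.

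Condition on $v$ and $T$. Then $y_i$ and $y_j$ are independent, with means $m\le q_v(T)$ and $m'\le1-q_v(T)$. The function $\beta(m+m')-mm'$ is nondecreasing on $[0,\frac12]^2$, and its partial derivatives are at most $1$ on $[0,1]^2$. So
$$\beta(m+m')-mm'\le\beta-\tfrac14+(m-\tfrac12)_++(m'-\tfrac12)_+\le\beta-\tfrac14+\big|q_v(T)-\tfrac12\big|.$$
For fixed $v$, the variable $q_v(T)$ has mean $\frac12$ and variance $\|q_v\|_2^2/4$. Consequently
$$\Gamma(y)\le\beta-\tfrac14+\tfrac12\sqrt\gamma\qquad\text{for all }y\in S.$$

*The kernel.* Fix a small rational constant $\eta>0$. Choose a symmetric rational matrix $W$ with zero diagonal and entries in $[0,1]$ such that $|W_{ij}^2-w_{ij}|\le\eta/N^2$. Put
$$d_i=\sum_jW_{ij}^2,\qquad D=\operatorname{diag}(\beta d_i+\eta/N),\qquad\delta=\eta^2/N^4,\qquad L=I+\delta W+\delta^2D.$$
Then $\|A\|=O(\delta N)$, so $L$ is positive definite for small $\eta$. Second-order Taylor expansions, with absolute implied constants, give
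$$\pi_i=\delta^2\big(D_{ii}-\tfrac12d_i\big)+O(\delta^3N^3),\qquad\mu_i=\delta^2\big(D_{ii}-d_i\big)+O(\delta^3N^3).$$
Since $\delta^3N^3=\delta^2\eta^2/N$, a small enough $\eta$ ensures $\pi\ge0$ when $\beta=\frac12$ and $\mu\ge0$ when $\beta=1$. Thus $L$ belongs to the required class.

Similarly, uniformly on the cube,
$$\tilde F(y)=\delta^2\Big(\sum_iD_{ii}y_i-\sum_{i<j}W_{ij}^2y_iy_j\Big)+O(\delta^3N^4)=\delta^2\big(\Gamma(y)+O(\eta)\big).$$
A satisfiable instance therefore has a feasible set of value at least $\delta^2(\beta-O(\eta))$. In the other case, every point of $S$ has value at most $\delta^2(\beta-\frac14+\frac12\sqrt\gamma+O(\eta))$. When $\eta$ and $\gamma$ are small enough in terms of $\varepsilon$, an $(\alpha+\varepsilon)$-approximation distinguishes the two cases. ∎
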